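# A Short Proof of the Corrected Rate Bound for Random Fractional Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassanzadeh, Tulino, Llorca and Erkip bound the coded multicast rate of a heterogeneous caching network, in which receivers request file prefixes of different lengths, by the minimum of two expressions. As printed, the bound is false. We correct it and give a short, self-contained proof that uses one coloring and one variance estimate, with no layer-by-layer analysis. The first expression is achieved by greedy coloring with truncated labels, provided that the prefix lengths satisfy a compatibility condition. This condition holds whenever the lengths depend only on the file or only on the receiver. When it fails, there are caching parameters for which no lossless delivery meets the bound. The second expression is achieved for all parameters by sending parities, although graph coloring cannot achieve it in general. We also obtain the exact asymptotic rate of the greedy coloring for arbitrary lengths.

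**Index Terms.** Coded caching, decentralized placement, index coding, scalable coding.

## I. Introduction

A scalably coded video can be cut at any of several points, and a longer prefix gives a better picture. Receivers that share a broadcast link may therefore want prefixes of different lengths, and may cache different amounts of each file. The authors of [1] study this setting using Random Fractional caching with Greedy Constrained Coloring (RF-GCC). Their main result, [1, Theorem 1], bounds the rate for a given demand by $\min\{\Psi^{(1)},\Psi^{(2)}\}$. Their average-rate bound and their distortion optimization are built on it.

This paper gives a shorter route to that bound. We do not prove the statement exactly as printed, because it has counterexamples. We prove both expressions unchanged, after three corrections to the hypothesis and the delivery scheme, and we show that none of the corrections can be dropped. All references to [1] are to its arXiv text.

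### A. Related Work

The basic method is due to Maddah-Ali and Niesen [2]. They group bits by the set of receivers that cache them and send one XOR per group. As an alternative, they send random linear combinations of each requested file. Ji *et al.* [3] recast the first procedure as a greedy coloring, GCC$_1$, and pair it with uncoded multicast, GCC$_2$. Receiver-dependent caching probabilities are treated in [4]. Wang *et al.* [5, Eq. (5)] give the load for arbitrary file and cache sizes when files are requested in full.

For prefixes, Yang and Gündüz [6] cut the files into layers and deliver each layer separately. The proof in [1] also works by layers. It splits the conflict graph into $K$ subgraphs, restricts the labels in each, and imports the concentration argument of [3] for every subgraph. Ibrahim *et al.* [7] observe, for centralized placement, that separating the layers during delivery is suboptimal.

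The closest proofs are those of [2], [3] and [6]. The grouping by labels and the parity transmission used below are theirs ([2], [3]), and the label restriction is that of [1, Appendix A]. Coding for receivers that each lack few symbols goes back to Birk and Kol [8]. One of our lower bounds uses the acyclic decoding argument of [9].

### B. Contributions

1. We remove the decomposition into layers. Each receiver is given a cutoff beyond which it is left out of the labels, and the whole graph is colored once. The number of colors is counted exactly, and a variance estimate gives its limit for arbitrary lengths. Under the compatibility condition (2), the layered expression $\Psi^{(1)}$ is then just the inequality $\max\int\le\int\max$ (Theorem 1). No external result on caching or concentration is used.

2. A second choice of cutoffs gives the average-rate bound of [1, Theorem 2] for lengths of the form $\min\{a_k,b_n\}$ (Theorem 2). This avoids the comparison with an enlarged network made in [1, Appendix B].

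3. We show that the three corrections are needed (Theorem 3 and Sec. V). They are the compatibility condition, the use of parities in place of GCC$_2$, and the truncation of labels. The last is already present in the proof in [1], but not in the algorithm of [3] that [1] invokes.

We do not address [1, Theorem 3] or the distortion optimization.

## II. System Model and Problem Statement

### A. Cache-Aided Content Distribution Model

We use the model of [1, Sec. V]. There are $K$ receivers and $N$ files, each consisting of $\tau$ independent uniform bits. Files are cut into $m=\tau/T$ packets of a fixed size $T$. Version $k$ of file $n$ consists of its first $\Omega_{k,n}m$ packets, where $0<\Omega_{k,n}\le 1$.

Receiver $k$ has cache size $\mu_k$ and a caching distribution $(p_{k,n})_n$ with $p_{k,n}\mu_k\le\Omega_{k,n}$. Independently of all other choices, it stores a uniformly random set of $p_{k,n}\mu_km$ packets from version $k$ of file $n$. The cached fraction of that version is
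$$p^c_{k,n}=p_{k,n}\mu_k/\Omega_{k,n}.$$
Every array $p^c$ with entries in $[0,1]$ and no zero row arises in this way, by taking $\mu_k=\sum_n p^c_{k,n}\Omega_{k,n}$. As in [1], packet counts are treated as integers. Rounding changes the expected counts below by $O(1)$ and does not affect the limits.

Under demand $\mathbf d$, receiver $k$ must recover version $k$ of file $d_k$, whose length we write as $L_k=\Omega_{k,d_k}$. The demand and the indices of the cached packets are known to all parties. The *rate* is the expected number of transmitted packets divided by $m$, in the limit $m\to\infty$.

### B. The Bound

For $k\in S\subseteq A\subseteq[K]$, let
$$\lambda_A(S,k,n)=\prod_{u\in S\setminus\{k\}}p^c_{u,n}\prod_{u\in A\setminus(S\setminus\{k\})}(1-p^c_{u,n}).$$
Throughout, $S$ ranges over nonempty sets.

A vector of *cutoffs* $\mathbf h$ has entries $h_u\in\{\Omega_{u,1},\dots,\Omega_{u,N}\}$ with $h_u\ge L_u$. We need only two choices: $\mathbf h=\mathbf L$, and $\mathbf h=\boldsymbol\Omega^*$, where $\Omega^*_u=\max_n\Omega_{u,n}$. Order the receivers so that $h_{\chi_1}\le\dots\le h_{\chi_K}$, and set $h_{\chi_0}=0$ and $A_i=\{\chi_i,\dots,\chi_K\}$. Define
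$$\Psi^{(1)}(\mathbf h)=\sum_{i=1}^K(h_{\chi_i}-h_{\chi_{i-1}})\sum_{S\subseteq A_i}\max_{k\in S}\lambda_{A_i}(S,k,d_k),\tag{1}$$
$$\Psi^{(2)}=\sum_{n\text{ requested}}\Big(\max_{k:d_k=n}\Omega_{k,n}-\min_{k:d_k=n}p_{k,n}\mu_k\Big).$$
The claim of [1, Theorem 1] is that RF-GCC always has rate at most $\min\{\Psi^{(1)}(\mathbf L),\Psi^{(2)}\}$.

**Definition 1.** The cutoffs $\mathbf h$ are *compatible* with the lengths and the demand if
$$\Omega_{u,d_k}\ge\min\{h_u,L_k\}\qquad\text{for all }u,k\in[K].\tag{2}$$

For $\mathbf h=\mathbf L$, this says that a receiver can cache another receiver's file at every position that both of them are downloading. The proof in [1] uses this tacitly. It takes $p^c_{u,d_k}$ as the probability that $u$ holds a packet of file $d_k$, but that probability is zero beyond position $\Omega_{u,d_k}$.

## III. Coded Multicast Delivery

### A. Scheme Description

The *conflict graph* has a vertex $(k,j)$ whenever $j\le L_km$ and receiver $k$ has not cached packet $j$ of file $d_k$. Two vertices are adjacent unless they carry the same packet or each one's receiver caches the other's packet. Given a proper coloring, the sender transmits the XOR of the distinct packets of each color. A receiver with a vertex of that color caches all the other packets in the XOR, so it can decode.

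The sender uses the shorter of the following two transmissions.

**(i) GCC$_1$ with cutoffs $\mathbf h$.** The *label* of $(k,j)$ is
$$\{k\}\cup\{u:\ u\text{ caches packet }j\text{ of file }d_k\text{ and }j\le h_um\}.$$
Repeatedly pick an uncolored vertex, extend it to a maximal independent set of uncolored vertices with the same label, and give this set a new color. For $\mathbf h=\boldsymbol\Omega^*$ the cutoffs have no effect, and this is [3, Algorithm 1].

**(ii) Parities.** For each requested file, send binary linear combinations of the packets of its longest requested version, as specified in Appendix A. This replaces GCC$_2$, which sends every missing packet once, uncoded.

### B. Achievable Rate

For $x\in(0,1]$ and $k\in S\subseteq[K]$, put
$$c_{u,k}(x)=p^c_{u,d_k}\,\mathbb 1\big\{x\le\min\{h_u,\Omega_{u,d_k}\}\big\},$$
$$f_{k,S}(x)=\mathbb 1\{x\le L_k\}\prod_{u\in S\setminus\{k\}}c_{u,k}(x)\prod_{u\in[K]\setminus(S\setminus\{k\})}\big(1-c_{u,k}(x)\big).$$

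**Theorem 1.** *Fix any lengths, cache sizes, caching distributions, demand $\mathbf d$ and cutoffs $\mathbf h$.*

*(a) GCC$_1$ with cutoffs $\mathbf h$ has rate exactly*
$$\Phi(\mathbf h)=\sum_{S\subseteq[K]}\max_{k\in S}\int_0^1f_{k,S}(x)\,dx .$$

*(b) If $\mathbf h$ is compatible, then $\Phi(\mathbf h)\le\Psi^{(1)}(\mathbf h)$.*

*(c) Parities deliver the demand without error, using at most $m\Psi^{(2)}+K^2$ packets.*

*In particular, if $\mathbf L$ is compatible, the scheme with cutoffs $\mathbf L$ has rate at most $\min\{\Psi^{(1)}(\mathbf L),\Psi^{(2)}\}$.*

*Proof.* See Appendix A. ∎

Now let the receivers choose their demands independently, with receiver $k$ requesting file $n$ with probability $q_{k,n}$. Form $\chi_i$ and $A_i$ from $\boldsymbol\Omega^*$. Let $\Gamma_i(S,k,n)$ be the probability that $d_k=n$ and that $k$ maximizes $\lambda_{A_i}(S,s,d_s)$ over $s\in S$, with ties broken by the smallest index. The two expressions in [1, Theorem 2] are
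$$\bar\Psi^{(1)}=\sum_{i=1}^K(\Omega^*_{\chi_i}-\Omega^*_{\chi_{i-1}})\sum_{S\subseteq A_i}\sum_{k\in S}\sum_{n=1}^N\lambda_{A_i}(S,k,n)\,\Gamma_i(S,k,n),$$
$$\bar\Psi^{(2)}=\sum_{n=1}^N\Big(1-\prod_{k=1}^K(1-q_{k,n})\Big)\Big(\max_k\Omega_{k,n}-\min_kp_{k,n}\mu_k\Big).$$

**Theorem 2.** *Suppose that $\Omega_{k,n}=\min\{a_k,b_n\}$ for some numbers $a_k,b_n$. Then both $\mathbf L$ and $\boldsymbol\Omega^*$ are compatible for every demand. The scheme with cutoffs $\boldsymbol\Omega^*$ has expected rate at most $\min\{\bar\Psi^{(1)},\bar\Psi^{(2)}\}$.*

*Proof.* See Appendix B. ∎

### C. Special Cases

*1) Symmetry across files.* If $\Omega_{k,n}=\Omega_k$, take $a_k=\Omega_k$ and $b_n=1$. Here $\mathbf L=\boldsymbol\Omega^*$, so the unmodified GCC$_1$ achieves $\Psi^{(1)}(\mathbf L)$. Together with parities, this gives the bound of [1, Corollary 1], which is the setting of [6].

*2) Symmetry across receivers.* If $\Omega_{k,n}=\Omega_n$, take $a_k=1$ and $b_n=\Omega_n$. Theorems 1 and 2 both apply, even if the caching parameters differ among receivers. In this case $\Phi(\boldsymbol\Omega^*)$ is the per-demand load in [5, Eq. (5)].

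## IV. Necessity of the Corrections

**Theorem 3.**

*(a) Fix lengths and a demand for which $\mathbf L$ is not compatible. There are cache sizes and caching distributions for which every lossless delivery has rate strictly greater than $\Psi^{(1)}(\mathbf L)$.*

*(b) Let $K=3$, $N=1$, $\Omega_{k,1}=1$ and $\mu_k=1/4$ for all $k$. Then $\mathbf L$ is compatible and $\Psi^{(2)}=3/4$, but every proper coloring of the conflict graph has rate at least $27/32$.*

*Proof.* See Appendix C. ∎

Each part contradicts [1, Theorem 1] as printed. Part (a) also shows that Theorem 1 has the weakest possible hypothesis on the lengths and the demand. The rate $\min\{\Psi^{(1)}(\mathbf L),\Psi^{(2)}\}$ is achievable for all caching parameters *if and only if* $\mathbf L$ is compatible.

## V. Numerical Example

The following example shows that the labels must be truncated. Let $K=N=3$ and $\mathbf d=(1,2,3)$. Give the three files the lengths $1,1,\tfrac12$ at every receiver, so that $\mathbf L$ is compatible. Set
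$$p^c_{2,1}=p^c_{3,1}=p^c_{3,3}=1,\qquad p^c_{1,2}=\tfrac12,$$
and let all other entries be zero.

Receiver 3 needs nothing. Half of receiver 2's vertices have label $\{1,2\}$, and half have label $\{2\}$. Without truncation, all of receiver 1's vertices have label $\{1,2,3\}$. With cutoffs $\mathbf L$, the second half of them have label $\{1,2\}$ instead. This gives the following values.

| Quantity | Value |
|---|---|
| Rate of unmodified GCC$_1$, rate of GCC$_2$, and $\Psi^{(2)}$ | $2$ |
| $\Psi^{(1)}(\mathbf L)=\frac12\cdot2+\frac12\cdot\frac32$ | $7/4$ |
| $\Phi(\mathbf L)$ | $3/2$ |

The unmodified algorithm thus violates the bound, while a single coloring with cutoffs beats it strictly.

## VI. Conclusion

For compatible lengths, the layered bound of [1] can be proved without a layered delivery. One coloring with truncated labels has an exactly computable rate, and the layers appear only when a step function is integrated. Parities give the second term of the bound for all parameters. For incompatible lengths, $\Psi^{(1)}$ can fail, and $\Phi$ is a valid replacement.

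## Appendix A: Proof of Theorem 1

### A. Rate of GCC$_1$

*Counting the colors.* Consider two vertices with the same label $S$. If their receivers differ, each receiver lies in the other vertex's label and so caches its packet. The vertices are then not adjacent. If the receivers coincide, the packets are distinct and uncached, so the vertices are adjacent.

The vertices with label $S$ therefore form a disjoint union of cliques, one for each $k\in S$. Let $X_{k,S}$ be the size of the clique of receiver $k$. Each color used on label $S$ takes one vertex from every clique not yet exhausted. Hence the number of colors is
$$J=\sum_S\max_{k\in S}X_{k,S}.\tag{3}$$

*Passing to the limit.* Fix $k\in S$ and $j\le L_km$. Say that $u$ *counts* for $j$ if it caches packet $j$ of file $d_k$ and $j\le h_um$. This has probability $c_{u,k}(j/m)$. Let $E_{j,u}$ be the event that $u$ counts for $j$ if $u\in S\setminus\{k\}$, and the complementary event otherwise.

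Since $h_k\ge L_k$, the event that $(k,j)$ is a vertex with label $S$ is $E_j=\bigcap_uE_{j,u}$. The caches are independent, so $\mathbb P(E_j)=f_{k,S}(j/m)$. The function $f_{k,S}$ is constant on each interval $(\frac{j-1}m,\frac jm]$, which gives
$$\mathbb EX_{k,S}=m\int_0^1f_{k,S}.$$

For $j\ne j'$ we have
$$\mathbb P(E_{j,u}\cap E_{j',u})\le\mathbb P(E_{j,u})\,\mathbb P(E_{j',u}).$$
Indeed, if either index exceeds $m\min\{h_u,\Omega_{u,d_k}\}$, its event is deterministic and equality holds. Otherwise both events assert membership in the same random set, either the cached or the uncached part of version $u$. This set is a uniform $b$-subset of an $s$-set for some fixed $b\le s$, and $\frac{b(b-1)}{s(s-1)}\le\frac{b^2}{s^2}$.

Multiplying over $u$ shows that the events $E_j$ have nonpositive covariances. Thus $\operatorname{Var}X_{k,S}\le\mathbb EX_{k,S}\le m$. By (3),
$$\mathbb E\Big|\frac Jm-\Phi(\mathbf h)\Big|\le\sum_S\sum_{k\in S}\mathbb E\Big|\frac{X_{k,S}}m-\int_0^1 f_{k,S}\Big|\le\frac{K2^{K-1}}{\sqrt m}.$$
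This proves (a), and also gives convergence in probability.

*Comparison with $\Psi^{(1)}$.* Let $A(x)=\{u:h_u\ge x\}$. If $x\le L_k$, then $k\in A(x)$, and (2) gives $c_{u,k}(x)=p^c_{u,d_k}\mathbb 1\{u\in A(x)\}$. Therefore
$$f_{k,S}(x)=\begin{cases}\lambda_{A(x)}(S,k,d_k),&x\le L_k\text{ and }S\subseteq A(x),\\0,&\text{otherwise.}\end{cases}$$
Moving the maximum inside the integral yields
$$\Phi(\mathbf h)\le\int_0^1\sum_{S\subseteq A(x)}\max_{k\in S}\lambda_{A(x)}(S,k,d_k)\,dx=\Psi^{(1)}(\mathbf h).$$
The equality holds because $A(x)=A_i$ on $(h_{\chi_{i-1}},h_{\chi_i}]$ and $A(x)$ is empty beyond $h_{\chi_K}$. This proves (b).

### B. Rate of the Parity Transmission

For a requested file $n$, let
$$s=m\max_{k:d_k=n}\Omega_{k,n},\qquad r=s-m\min_{k:d_k=n}p_{k,n}\mu_k .$$
Every receiver requesting $n$ lacks at most $r$ of its first $s$ packets.

Draw a uniform binary matrix with $r+K$ rows and with $s$ columns indexed by these packets. A fixed nonempty set of columns sums to zero with probability $2^{-r-K}$. So the probability that some requester's missing columns are linearly dependent is less than $K2^r2^{-r-K}<1$.

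All parties take the lexicographically first matrix for which this does not happen, and the sender transmits its $r+K$ parities. Each requester subtracts its cached packets and solves for the rest. Summing over the at most $K$ requested files proves (c). ∎

## Appendix B: Proof of Theorem 2

We have $L_u\le\Omega^*_u\le a_u$ and $L_k\le b_{d_k}$. Hence
$$\Omega_{u,d_k}=\min\{a_u,b_{d_k}\}\ge\min\{\Omega^*_u,L_k\}\ge\min\{L_u,L_k\},$$
so both vectors of cutoffs are compatible. By Theorem 1, the expected rate is at most $\min\{\mathbb E\Psi^{(1)}(\boldsymbol\Omega^*),\mathbb E\Psi^{(2)}\}$.

For $\mathbf h=\boldsymbol\Omega^*$, the sets $A_i$ and the weights in (1) do not depend on $\mathbf d$. By the definition of $\Gamma_i$,
$$\mathbb E\max_{k\in S}\lambda_{A_i}(S,k,d_k)=\sum_{k\in S}\sum_{n=1}^N\lambda_{A_i}(S,k,n)\,\Gamma_i(S,k,n).$$
Thus $\mathbb E\Psi^{(1)}(\boldsymbol\Omega^*)=\bar\Psi^{(1)}$.

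File $n$ is requested with probability $1-\prod_k(1-q_{k,n})$. Extending the maximum and the minimum in $\Psi^{(2)}$ to all receivers can only increase each term. Thus $\mathbb E\Psi^{(2)}\le\bar\Psi^{(2)}$. ∎

## Appendix C: Proof of Theorem 3

### A. Incompatible Lengths

Choose $u,k$ with $\Omega_{u,d_k}<\min\{L_u,L_k\}$. This forces $u\ne k$ and $d_u\ne d_k$. Set $p^c_{u,d_u}=p^c_{k,d_k}=0$, and set every other entry of $p^c$ to $1$. Then $\lambda_A(S,w,d_w)$ equals $1$ if $w\in\{u,k\}$ and $S=A$, and equals $0$ otherwise. Hence
$$\Psi^{(1)}(\mathbf L)=\max\{L_u,L_k\}.$$

Let $U$ be the first $L_u\tau$ bits of file $d_u$. Let $V$ be the bits of file $d_k$ at positions in $(\Omega_{u,d_k}\tau,\,L_k\tau]$. Fix all other bits of the library.

The cache of $u$ is now constant, so the transmission determines $U$. The cache of $k$ is a function of $U$, so the transmission also determines $V$. There are therefore at least $2^{\rho\tau}$ distinct transmissions, one for each value of $(U,V)$, where
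$$\rho=L_u+L_k-\Omega_{u,d_k}>\max\{L_u,L_k\}.$$
For each $\varepsilon>0$, only a vanishing fraction of them can be shorter than $(\rho-\varepsilon)\tau$ bits. The rate is thus at least $\rho$.

### B. Colorings Do Not Achieve $\Psi^{(2)}$

A vertex whose packet is cached nowhere is adjacent to every vertex of every other packet. Each such packet therefore needs a color of its own. The expected number of these packets is $(3/4)^3m=27m/64$.

A packet cached at exactly one receiver gives two vertices, and a color contains at most two vertices of this kind. To see this, suppose it contained three. They would belong to three different receivers, and one of them would carry a packet different from those of the other two. That packet would have to be cached at both other receivers, which is a contradiction.

These packets therefore need at least as many further colors as there are such packets. Their expected number is $3\cdot\frac14\cdot(3/4)^2m=27m/64$. The expected number of colors is thus at least $27m/32$, whereas $\Psi^{(2)}=1-\frac14=\frac{24}{32}$. ∎
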